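\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\stops}{stops}

\begin{document}
\title{Detecting Lattice-Linear Predicates in Few Rounds of Parallel Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far lattice-linear predicate detection can be parallelized. Garg's algorithm $LLP$ finds the least feasible vector by querying a test for forbidden indices and advancing on them. On the lattice $\{0,\ldots,m\}^n$, of height $h=nm$, it may make $h+1$ successive queries. We show that $O(n^2\log(m+1))$ rounds of $h+1$ parallel queries suffice for every lattice-linear predicate. This bound counts only queries; choosing them takes time exponential in $n$. We also show that a randomized algorithm with $h^{O(1)}$ queries per round needs $\Omega(n\min(n,m)/\log^2 h)$ rounds in the worst case. The optimal number of such rounds is therefore $n\min(n,m)$, up to factors polylogarithmic in $h$. For {\em monotone} tests we bound the computation as well. For any fixed $\epsilon>0$, the least feasible vector can be found with $O(h^{1+\epsilon})$ queries and $O(nh+h^{1+\epsilon})$ other work in parallel time $(n\log h)^{O(\log n)}$, where a query counts as one step. All three results carry over to least fixed points of monotone maps on this lattice. As an application, the college-optimal stable matching of $n$ colleges and $m$ students can be computed with polynomial work in parallel time $(n\log m)^{O(\log n)}$.
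\end{abstract}

\section{Introduction}
We give parallel algorithms and lower bounds for finding the least vector that satisfies a {\em lattice-linear} predicate \cite{chase}. Garg \cite{garg} showed that this problem includes constrained versions of stable marriage, shortest paths and market clearing prices, and solved them all with one algorithm, called $LLP$. The algorithm starts at the zero vector, determines indices that are {\em forbidden} there, advances on them, and repeats. The main theorem of \cite{garg} says that if every advancement is at least $\delta$, then $LLP$ finds the least feasible vector below a given vector $T$. Its proof bounds the number of iterations by $\sum_j\lceil T[j]/\delta\rceil$, which is essentially the height of the lattice. Every iteration waits for the previous one, so additional processors do not reduce this number. Is a delay proportional to the height unavoidable?

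We show that it is avoidable whenever the lattice is tall compared with its dimension. A {\em query} applies the test for forbidden indices to one vector, as an iteration of $LLP$ does, and a {\em round} is a batch of simultaneous queries. For the lattice $\{0,\ldots,m\}^n$, whose height is $h=nm$, our results are as follows.

First, every lattice-linear predicate can be detected in $O(n^2\log(m+1))$ rounds of at most $h+1$ queries. Under the hypothesis of Garg's theorem, the number of successive steps drops from
\[
\sum_j\lceil T[j]/\delta\rceil
\quad\text{to}\quad
1+n\sum_j\ln(1+T[j]/\delta).
\]
The test may report a single forbidden index, chosen by an adversary. In each round, our algorithm queries a chain of vectors that eliminates a $1/n$ fraction of the remaining candidates, whatever the answers are. This result is about queries only, since the computation of the chains takes time exponential in $n$.

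Second, the smaller of this bound and the height is optimal up to a factor $O(\log^3 h)$. With $h^{O(1)}$ queries per round, even a randomized algorithm needs $\Omega(n\min(n,m)/\log^2h)$ rounds. Thus $LLP$ is nearly optimal when $m\le n$, and beyond that point the number of rounds stays near $n^2$. Moreover, $\Omega(h)$ queries are needed in total, so an algorithm with few rounds must use large batches.

Third, we give an algorithm that is efficient in all of its computation, provided that the test is {\em monotone}. This means that a reported index continues to be reported when the other components increase. For every fixed $\epsilon>0$, the algorithm uses $O(h^{1+\epsilon})$ queries, $O(nh+h^{1+\epsilon})$ other work, and parallel time $(n\log h)^{O(\log n)}$, with a query counted as one step. The time is $h^{o(1)}$ whenever $\log n=o(\sqrt{\log h})$.

Work on $LLP$ since \cite{garg} includes a common parallel framework for its applications \cite{alves}, and convergence theorems for parallel and distributed executions \cite{overwrite}. Fast parallel algorithms are known for the special class of conjunctive predicates \cite{conj,rohan}. We know of no earlier bound on the number of rounds that is sublinear in $m$, polynomial in $n$, and valid for all lattice-linear predicates with polynomially many queries per round.

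The closest results elsewhere concern fixed points. Chen, Gao, Li, Rubinstein and Yannakakis \cite{quasifpt} find {\em some} fixed point of a monotone map with $O(5^n(\log m)^{\lceil\log n\rceil})$ queries, and prove that no polynomial in $n$ and $\log m$ suffices. Predicate detection asks for the {\em least} fixed point, which needs $\Omega(m)$ queries already in one dimension \cite{epry}. Fixed points of $\ell_\infty$-contractions can be approximated with polynomially many queries \cite{cly} and, according to a recent preprint, in polynomial time \cite{fearnley}. Those algorithms rely on a Lipschitz condition, which lattice-linear predicates need not satisfy.

We borrow three general ideas. The elimination of a fixed fraction of the candidates is the halving method of learning theory \cite{littlestone}, which was applied to contractions in \cite{cly}. The lower bound hides a random structure that can be learned only one piece per round, as in Karp, Upfal and Wigderson \cite{kuw}. The third algorithm requires its recursive calls to be correct only for ``light'' solutions. This follows Parys's algorithm for parity games \cite{parys} and the weighted recursions for mean-payoff games \cite{openai} and contractions \cite{sf}.

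Section \ref{sec:model} defines tests and rounds. Sections \ref{sec:rounds}, \ref{sec:lower} and \ref{sec:work} prove the three results in the order above. Section \ref{sec:apps} applies them, and Section \ref{sec:conc} lists open questions.

\section{Lattice-Linear Predicates and Their Tests}
\label{sec:model}
Let $L$ be a lattice of $n$-dimensional real vectors, ordered component-wise, in which the meet $U\wedge V$ is the component-wise minimum. Given a predicate $B$ on $L$, we call a vector {\em feasible} if it satisfies $B$.

\begin{definition}[Lattice-Linearity \cite{chase,garg}]
An index $j$ is {\em forbidden} in $G\in L$ if no vector $H\ge G$ with $H[j]=G[j]$ is feasible. The predicate $B$ is {\em lattice-linear} if every infeasible vector has a forbidden index.
\end{definition}

If $U$ and $V$ are feasible, then no index is forbidden in $U\wedge V$, because each component of $U\wedge V$ agrees with $U$ or with $V$. Hence a satisfiable lattice-linear predicate on a finite lattice has a least feasible vector. To {\em detect} $B$ is to return this vector, or null if no vector is feasible. An algorithm accesses $B$ through the following interface.

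\begin{definition}[Test]
A {\em test} for $B$ assigns to each $G\in L$ a set $F(G)$ of indices forbidden in $G$, such that $F(G)$ is empty only if $G$ is feasible. The test is {\em monotone} if
\begin{equation}\label{eq:mono}
j\in F(G),\ G\le H,\ G[j]=H[j]\ \Rightarrow\ j\in F(H).
\end{equation}
\end{definition}

A predicate has a test iff it is lattice-linear, and then $F(G)=\emptyset$ iff $G$ is feasible. Any function $F$ that satisfies (\ref{eq:mono}) is a test for the predicate $F(G)=\emptyset$. The union of tests for $B_1$ and $B_2$ is a test for their conjunction, and it is monotone if both are.

For example, if $f_1,\ldots,f_n$ are monotone functions, then $\{j: G[j]<f_j(G)\}$ is a monotone test for $\forall j: G[j]\ge f_j(G)$. Take $n=2$, $f_1(G)=\min(m,G[2]+1)$ and $f_2(G)=\min(m,G[1]+1)$. When $LLP$ advances $G[j]$ to $f_j(G)$, it needs $m$ iterations to reach $(m,m)$.

A test need not report every forbidden index. Indeed, deciding exactly which indices are forbidden is as hard as detection itself. If $e_j$ is the $j$th unit vector, then $j$ is forbidden in $te_j$ iff no nonnegative feasible vector has $j$th component $t$. The applications in \cite{garg} use tests in our sense, and the analysis of $LLP$ is valid for any test.

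A {\em query} evaluates $F$ at one vector. The queries of a {\em round} may depend only on answers from earlier rounds. The {\em height} $h$ of a finite lattice is one less than the size of its longest chain. A {\em grid} is a lattice $\prod_j\{0,\ldots,m_j\}$, and its height is $\sum_j m_j$. The next lemma shows that the hypothesis of Garg's theorem reduces the search to a grid.

\begin{lemma}\label{lem:grid}
Let $L=\prod_j L_j$, where $L_j\subseteq[0,T[j]]$ is closed and contains $0$. Let $F$ be a test and $\delta>0$. Suppose that, for all $G\in L$ and $j\in F(G)$, no $H\ge G$ with $H[j]<G[j]+\delta$ is feasible. Then detection on $L$ reduces to detection on a grid with $m_j\le T[j]/\delta$. The reduction preserves monotonicity.
\end{lemma}
\begin{proof}
Let $L'_j$ consist of the least element of each nonempty set $L_j\cap[i\delta,(i+1)\delta)$, $i=0,1,\ldots$, and let $L'=\prod_jL'_j$. Round a feasible $H$ down to the largest $G\in L'$ below it. Then $H[j]<G[j]+\delta$ for all $j$, so $F(G)=\emptyset$. Thus every feasible vector lies above a feasible vector of $L'$, and detection has the same answer on both lattices. Restrict $F$ to $L'$ and rename the elements of $L'_j$ as $0,\ldots,m_j$.
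\end{proof}

The case to keep in mind is that of integer costs or prices, where every test satisfies the hypothesis with $\delta=1$.

\section{Detection in Few Rounds}
\label{sec:rounds}
In this section $L$ is finite and $F$ is an arbitrary test. The algorithm $LLP$ queries only vectors known to lie below the solution. However, a query at any vector $G$ gives information, since the answer $j\in F(G)$ rules out every $U\ge G$ with $U[j]=G[j]$. If $G$ is the meet of a set of candidates, then every possible $j$ rules out at least one of them. The following lemma lets a few queries play this role for many disjoint sets at once.

\begin{lemma}\label{lem:chain}
Every nonempty $S\subseteq L$ can be partitioned into blocks $S_1,\ldots,S_q$, each of size at most $n$, whose meets $G_i=\inf S_i$ satisfy
\[ \inf S=G_1\le G_2\le\cdots\le G_q. \]
In particular, $q\ge|S|/n$, and at most $h+1$ of the $G_i$ are distinct.
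\end{lemma}
\begin{proof}
For each index $j$, choose a member of $S$ with the smallest $j$th component. Let $S_1$ be the set of chosen vectors. Then $|S_1|\le n$ and $\inf S_1=\inf S$. Remove $S_1$ and repeat until nothing is left. Each $G_i$ is the meet of all vectors that remain when $S_i$ is formed. These sets shrink, so their meets are nondecreasing.
\end{proof}

For example, $S=\{0,1,2\}^2$ can be split into $\{(0,0)\}$, $\{(0,1),(1,0)\}$, $\{(0,2),(2,0)\}$, $\{(1,1)\}$, $\{(1,2),(2,1)\}$ and $\{(2,2)\}$. The six meets are the three diagonal vectors, with repetitions.

The algorithm in Fig.~\ref{fig:chain} keeps the least feasible vector seen so far, and the set $S$ of vectors that could still improve on it. Each iteration of its loop is one round.

\begin{figure}[htb]
{\small
\fbox{\begin{minipage}[t]{0.95\columnwidth}
\begin{tabbing}
xx\=xx\=xx\=xx\= \kill
vector {\bf function} ChainSearch($L$: lattice, $F$: test)\\
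\> $S:=L$; $best:=$ null;\\
\> {\bf while} $S\neq\emptyset$ {\bf do}\\
\>\> $Q:=\{G_1,\ldots,G_q\}$, the chain of Lemma \ref{lem:chain} for $S$;\\
\>\> {\bf for all} $G\in Q$ {\bf in parallel}: query $F(G)$;\\
\>\> {\bf for all} $G\in Q$ and $j\in F(G)$:\\
\>\>\> remove from $S$ all $U\ge G$ with $U[j]=G[j]$;\\
\>\> {\bf if} $F(G)=\emptyset$ for some $G\in Q$ {\bf then}\\
\>\>\> $best:=$ the least such $G$;\\
\>\>\> $S:=\{U\in S: U\le best,\ U\neq best\}$;\\
\> {\bf endwhile};\\
\> {\bf return} $best$;
\end{tabbing}
\end{minipage}}}
\caption{Algorithm ChainSearch, which queries one chain per round.\label{fig:chain}}
\end{figure}

\begin{theorem}\label{thm:main}
Let $L$ be a finite lattice of $n$-dimensional vectors with height $h$, and let $F$ be any test for a lattice-linear predicate $B$. Then ChainSearch detects $B$ in at most
\[ 1+\min(h,\ n\ln|L|) \]
rounds, with at most $h+1$ queries in each round.
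\end{theorem}
\begin{proof}
The variable $best$ is always null or feasible, so the output is correct when no vector is feasible. Otherwise, let $G^*$ be the least feasible vector. We use the invariant
\[ (I)\qquad (G^*\in S)\ \text{ or }\ (best=G^*). \]
It holds initially. The first removal step deletes only infeasible vectors. The second deletes $G^*$ only if $best=G^*$, because $G^*\le best$. Once $best$ is not null, all members of $S$ and all their meets are strictly below it. Hence $best$ does not change after it reaches $G^*$. This proves $(I)$, and so $best=G^*$ when $S$ is empty.

Next, we show that each block $S_i$ loses a member in the round in which it is formed. If there is an index $j\in F(G_i)$, then some $U\in S_i$ has $U[j]=G_i[j]$. Since $U\ge G_i$, it is removed. If $F(G_i)=\emptyset$, then $best\le G_i\le U$ for all $U\in S_i$, and the entire block is removed. There are at least $|S|/n$ blocks, so after $r$ rounds
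\[ |S|\le(1-1/n)^r|L|\le e^{-r/n}|L|. \]
This is less than $1$ as soon as $r>n\ln|L|$.

Finally, suppose that $S$ is nonempty after a round. Then $F(G_1)\neq\emptyset$, since otherwise $best=G_1$ and everything is removed. For $j\in F(G_1)$, every surviving $U$ has $U[j]>G_1[j]$. Thus $\inf S$ strictly increases from round to round, and there are at most $h+1$ rounds. Lemma \ref{lem:chain} bounds the size of each round.
\end{proof}

Together with Lemma \ref{lem:grid}, this gives the improvement of Garg's bound stated in the introduction.

\begin{corollary}\label{cor:delta}
Under the hypothesis of Lemma \ref{lem:grid}, $B$ can be detected in at most $1+n\sum_j\ln(1+T[j]/\delta)$ rounds, each with at most $1+\sum_j\lfloor T[j]/\delta\rfloor$ queries.
\end{corollary}

ChainSearch stores $S$ explicitly, so its computation between rounds is polynomial in $|L|$ rather than in $h$. Section \ref{sec:work} removes this cost for monotone tests, at the price of more rounds.

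\section{Lower Bounds for Detection}
\label{sec:lower}
Theorem \ref{thm:main} improves on the height only when $m$ is somewhat larger than $n$, and it uses many queries per round. We show that both limitations are inherent.

\begin{theorem}\label{thm:lower}
Let $L=\{0,\ldots,m\}^n$ with $m\ge1$, and let $h=nm$. Suppose that a randomized algorithm uses at most $R$ rounds of at most $P\ge1$ queries, and that for every monotone test it detects the predicate with probability at least $2/3$. Then\\
(a) $RP\ge h/3$, and\\
(b) with $K=\lceil 8\ln(4Pn^2)\rceil$,
\[ R\ \ge\ \min\left(m,\left\lfloor\frac{n}{2K}\right\rfloor\right)\cdot\left\lfloor\frac{n}{4K}\right\rfloor. \]
\end{theorem}
\begin{proof}
In each part we give a distribution on monotone tests. By averaging over the random choices of the algorithm, it suffices to bound the success probability of a deterministic algorithm on this distribution.

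(a) We place the one-dimensional search problem of \cite{epry} along a maximal chain $Y_0<Y_1<\cdots<Y_h$. Let $j_s$ be the index in which $Y_{s-1}$ and $Y_s$ differ. Let $s(G)$ be the least $s$ with $Y_s\not\le G$, and put $s(Y_h)=h+1$. For $\sigma\in\{1,\ldots,h+1\}$, define $F_\sigma(G)=\emptyset$ if $s(G)\in\{\sigma,h+1\}$, and $F_\sigma(G)=\{j_{s(G)}\}$ otherwise. Increasing components other than $j_{s(G)}$ does not change $s(G)$, so $F_\sigma$ is monotone. Its least feasible vector is $Y_{\sigma-1}$.

The tests $F_\sigma$ and $F_{h+1}$ differ only where $s(G)=\sigma$. Hence, for all but $RP$ values of $\sigma$, the algorithm behaves as it does on $F_{h+1}$, and that output is correct for at most one $\sigma$. Choosing $\sigma$ uniformly gives $(RP+1)/(h+1)\ge2/3$. Therefore $RP\ge(2h-1)/3\ge h/3$.

(b) Let $q=\min(m,\lfloor n/(2K)\rfloor)$ and $\ell=\lfloor n/(4K)\rfloor$. We may assume that $\ell\ge1$. The test has $q$ stages, each of which will cost $\ell$ rounds. Put $V_0=\{1,\ldots,n\}$. For $t=0,\ldots,q-1$, choose a uniformly random ordering $\pi_t$ of $V_t$, let $W_t$ be the set of its last $K$ entries, and let $V_{t+1}=V_t\setminus W_t$. All of $V_0,\ldots,V_q$ have size at least $n/2$. Write
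\[ X_t(G)=\{j\in V_t: G[j]\le t\}. \]
To evaluate $F(G)$, go through the stages $t=0,\ldots,q-1$ and apply the first rule that fits.
\begin{enumerate}
\item If $|X_t(G)|<n/8$ and $W_t\not\subseteq X_t(G)$, return the set of all indices.
\item If $X_t(G)\not\subseteq W_t$, return $\{j\}$, where $j$ is the first element of $X_t(G)$ in $\pi_t$.
\item Otherwise, pass to the next stage.
\end{enumerate}
If $G$ passes all stages, return $\emptyset$.

We check (\ref{eq:mono}). Let $j\in F(G)$ be returned at stage $t$, and let $H\ge G$ with $H[j]=G[j]$. Then $X_s(H)\subseteq X_s(G)$ for every $s$. At a stage $s<t$ we have $X_s(H)\subseteq W_s$, so $H$ either passes or returns all indices. Suppose that $H$ reaches stage $t$. If rule 1 fits $G$, then it fits $H$. If $G$ used rule 2, then $j\notin W_t$ because $W_t$ comes last in $\pi_t$, and $j$ is also the first element of $X_t(H)$. So $H$ uses rule 1, or rule 2 with the same $j$. In every case $j\in F(H)$.

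The vector that equals $t$ on each $W_t$ and $q$ on $V_q$ has $X_t=W_t$ for all $t$, so it is feasible. Hence null is a wrong output. Suppose that $R<q\ell$. Add empty rounds if necessary, and regard the output vector as the only query of round $q\ell$. We show that, with probability at least $3/4$, no queried vector is feasible.

Write a round number as $r=t\ell+i$ with $0\le t<q$ and $1\le i\le\ell$. Define a substitute answer $F_r(G)$ as follows. If the evaluation of $F(G)$ returns before stage $t$, let $F_r(G)=F(G)$. Otherwise, if $|X_t(G)|\ge n/8$ and $X_t(G)$ contains one of the first $iK$ entries of $\pi_t$, let $F_r(G)$ consist of the earliest such entry. In all other cases, let $F_r(G)$ be the set of all indices.

The set $F_r(G)$ is never empty. It depends only on $G$, on $\pi_0,\ldots,\pi_{t-1}$, and on the first $iK$ entries of $\pi_t$. These entries lie outside $W_t$, since $iK\le n/4\le|V_{t+1}|$. Consequently $F_r(G)=F(G)$ unless
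\begin{itemize}
\item[(i)] $|X_t(G)|<n/8$ and $W_t\subseteq X_t(G)$, or
\item[(ii)] $|X_t(G)|\ge n/8$ and $X_t(G)$ misses the first $iK$ entries of $\pi_t$.
\end{itemize}

Run the algorithm with each round $r$ answered by $F_r$. Condition on $\pi_0,\ldots,\pi_{t-1}$ and the first $(i-1)K$ entries of $\pi_t$. This fixes each query $G$ of round $r$, and also $X_t(G)$. The rest of $\pi_t$ is a uniform ordering of between $n/4$ and $n$ indices. If $|X_t(G)|<n/8$, then (i) has probability at most $2^{-K}$, because $W_t$ is a uniform $K$-subset of those indices. If $|X_t(G)|\ge n/8$, then (ii) requires that all of $X_t(G)$ is among those indices and that the next $K$ entries avoid it. This has probability at most $(7/8)^K$. Both bounds are at most $e^{-K/8}\le1/(4Pn^2)$.

There are at most $Pq\ell\le Pn^2$ queries. With probability at least $3/4$, every substitute answer is therefore the true answer. In that event the run is the true run and its output is infeasible. So the algorithm succeeds with probability at most $1/4$, a contradiction.
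\end{proof}

\begin{corollary}\label{cor:tight}
Let $h=nm\ge2$ and $h+1\le P\le h^{O(1)}$. With $P$ queries per round, the optimal worst-case number of rounds for detection on $\{0,\ldots,m\}^n$ is
\[ \Omega\!\left(\frac{n\min(n,m)}{\log^2h}\right)\ \text{ and }\ O(n\min(n,m)\log h). \]
This holds for deterministic and for randomized algorithms, and for arbitrary and for monotone tests.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem \ref{thm:main}. For the lower bound, $K=O(\log h)$. If $n\ge4K$, apply Theorem \ref{thm:lower}(b). Otherwise $n\min(n,m)/\log^2h=O(1)$, and $R\ge1$ by part (a).
\end{proof}

\section{Detection with Almost Linear Work}
\label{sec:work}
In this section $F$ is a monotone test on a grid with $n\ge2$ and all $m_j\ge1$. We count the total work and the parallel time on a CREW PRAM with words of $O(\log h)$ bits. Logarithms are to base $2$.

The algorithm recurses on boxes $[A,C]=\{G: A\le G\le C\}$. A box may contain no feasible vector, so we use a weaker notion.

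\begin{definition}[Barrier]
A vector $U\in[A,C]$ is a {\em barrier} of $[A,C]$ if $U[j]=C[j]$ for every $j\in F(U)$.
\end{definition}

The top $C$ is always a barrier, and so is every feasible vector in the box.

\begin{lemma}\label{lem:barrier}
Let $U$ be a barrier of $[A,C]$.\\
(a) If $V$ is a barrier of $[A,C]$, then so is $U\wedge V$.\\
(b) If $A\le G\le D\le C$ and $G\le U$, then $U\wedge D$ is a barrier of $[G,D]$.\\
(c) If $Z\le U$, $j\in F(Z)$ and $Z[j]<C[j]$, then $Z+e_j\le U$.\\
(d) If some vector is feasible, then the least barrier of the whole grid is the least feasible vector.
\end{lemma}
\begin{proof}
By (\ref{eq:mono}), whenever $Z\le U$, $j\in F(Z)$ and $Z[j]=U[j]$, we have $j\in F(U)$ and hence $Z[j]=C[j]$. This gives (c). For (a), apply it to $Z=U\wedge V$ and whichever of $U,V$ agrees with $Z$ at $j$. For (b), let $Z=U\wedge D$. If $j\in F(Z)$ and $Z[j]<D[j]$, then $Z[j]=U[j]$, so $Z[j]=C[j]\ge D[j]$, a contradiction.

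For (d), let $Z$ be the least barrier, which exists by (a), and let $G^*$ be the least feasible vector. Then $Z\le G^*$. An index $j\in F(Z)$ would have $Z[j]=m_j=G^*[j]$, although it is forbidden in $Z$. So $Z$ is feasible and equals $G^*$.
\end{proof}

We now put weights on the places where a barrier can stop. Fix an integer constant $k\ge4$ and set
\begin{gather*}
a=\lceil\log(2n)\rceil,\qquad r=ka,\qquad N=n2^r,\\
c=\left\lfloor\frac{\log h}{2k^2a}\right\rfloor,\qquad p=2kc.
\end{gather*}
Assume for now that $c\ge a$, so that $a,c,r\le p$. The other case is treated in the proof of Theorem \ref{thm:work}.

The {\em events} of a box are the pairs
\[ E(A,C)=\{(j,t): A[j]\le t<C[j]\}, \]
where $(j,t)$ stands for advancing index $j$ from $t$ to $t+1$. For a barrier $U$ of $[A,C]$, let
\[ \stops(U)=\{(j,U[j]): U[j]<C[j]\}. \]

\begin{definition}[Light Barrier]
Let $w$ assign a nonnegative weight to each event of $[A,C]$. The {\em mass} of an event $e$ is $w(e)^{-1/p}$, which is infinite if $w(e)=0$. A barrier $U$ is {\em light} for $w$ if the total mass of $\stops(U)$ is at most $1$.
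\end{definition}

The function in Fig.~\ref{fig:light} returns a barrier that lies below all light barriers. It first walks through the box in at most $N$ steps. Each step crosses a smaller box, called a {\em cell}, by a recursive call with much smaller weights. Such a {\em cell call} is fast, but it may overshoot a light barrier $U$. We will see that this happens only if most of the mass of $U$ lies in the cell. The function therefore makes one {\em repair call} for each cell, with the weights shifted towards that cell. The repair calls are independent and run in parallel.

\begin{figure}[htb]
{\small
\fbox{\begin{minipage}[t]{0.95\columnwidth}
\begin{tabbing}
xx\=xx\=xx\=xx\= \kill
vector {\bf function} LightSearch($A,C$: vector, $w$: weights)\\
\> replace every weight less than $1$ by $0$;\\
\> $\Phi:=\sum_{e\in E(A,C)}w(e)$;\\
\> {\bf if} $\Phi=0$ {\bf then return} $C$;\\
\> $G:=A$; $q:=0$;\\
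\> {\bf loop}\\
\>\> {\bf for all} $j$: $D[j]:=$ the largest $d\le C[j]$ with\\
\>\>\> $\sum_{G[j]\le t<d}w(j,t)\le\Phi/N$;\\
\>\> $q:=q+1$; $E_q:=E(G,D)$;\\
\>\> $Z:=$ LightSearch($G,D,2^{-c}w|_{E_q}$); // cell call\\
\>\> {\bf if} some $j\in F(Z)$ has $Z[j]<C[j]$\\
\>\>\> {\bf then} $G:=Z+e_j$ for the least such $j$;\\
\>\>\> {\bf else exit loop};\\
\> {\bf endloop};\\
\> {\bf for all} $i\in\{1,\ldots,q\}$ {\bf in parallel}:\\
\>\> $w_i:=2^aw$ on $E_i$, and $2^{-r}w$ elsewhere;\\
\>\> $Z_i:=$ LightSearch($A,C,w_i$); // repair call\\
\> {\bf return} $Z\wedge Z_1\wedge\cdots\wedge Z_q$;
\end{tabbing}
\end{minipage}}}
\caption{Algorithm LightSearch, which finds a barrier below all light barriers.\label{fig:light}}
\end{figure}

All weights will be $0$ or integer powers of $2$. Thus $\Phi$, which we call the {\em weight of the call}, is an integer, and at most $\Phi$ events keep a nonzero weight. The first line does not change the set of light barriers, because an event of weight less than $1$ has mass greater than $1$.

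\begin{lemma}\label{lem:light}
A call LightSearch$(A,C,w)$ of weight $\Phi$ terminates and has the following properties.\\
(a) Its cell calls have weight at most $2^{-r-c}\Phi$, and its repair calls have weight at most $2^{a+1-r}\Phi$.\\
(b) Its loop has at most $N$ iterations.\\
(c) It returns a barrier of $[A,C]$ that is less than or equal to every light barrier.
\end{lemma}
\begin{proof}
We use induction on $\Phi$. If $\Phi=0$, then $C$ is the only light barrier. Let $\Phi\ge1$.

(a) The events of a cell have total weight at most $n\Phi/N=2^{-r}\Phi$. This gives the first bound. The total of $w_i$ is at most $2^a2^{-r}\Phi+2^{-r}\Phi$, which gives the second. Both bounds are less than $\Phi$, so the induction hypothesis applies to all recursive calls.

(b) Suppose that an iteration sets $G:=Z+e_j$. Since $Z$ is a barrier of $[G,D]$ and $j\in F(Z)$, we have $D[j]=Z[j]<C[j]$. By the maximality of $D[j]$, the events $(j,t)$ with $G[j]\le t\le D[j]$ have total weight more than $\Phi/N$. The new $G$ lies beyond these events, and $G$ never decreases. So these sets of events are disjoint for different iterations, and fewer than $N$ iterations are of this kind. One further iteration exits the loop.

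(c) The last $Z$ is a barrier of $[A,C]$ by the exit condition. Each $Z_i$ is one by induction. Hence the output is a barrier by Lemma \ref{lem:barrier}(a).

Let $U$ be a light barrier. If $Z\le U$ in every iteration, we are done. Otherwise, let $i$ be the first iteration with $Z\not\le U$, and let $[G,D]$ be its cell. We have $G\le U$, either because $G=A$ or by Lemma \ref{lem:barrier}(c) applied to the previous iteration. By Lemma \ref{lem:barrier}(b), $U\wedge D$ is a barrier of $[G,D]$. Its set of stops in that box is $\stops(U)\cap E_i$. Let $y$ be the mass of this set under $w$. Since $Z\not\le U\wedge D$, the induction hypothesis shows that $U\wedge D$ is not light for $2^{-c}w$. That is, $y>2^{-c/p}$.

The other stops of $U$ have mass at most $1-y$ under $w$. So the mass of $\stops(U)$ under $w_i$ is at most
\[ 2^{-a/p}y+2^{r/p}(1-y). \]
This expression decreases in $y$. At $y=2^{-c/p}$ it equals
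\[ 1+2^{-c/p}\left[(2^{r/p}-1)(2^{c/p}-1)-(1-2^{-a/p})\right]. \]
For $0\le x\le1$ we have $2^x-1\le x$ and $1-2^{-x}\ge x/2$. Therefore
\[ (2^{r/p}-1)(2^{c/p}-1)\le\frac{rc}{p^2}=\frac{a}{2p}\le1-2^{-a/p}. \]
It follows that $U$ is light for $w_i$. By induction $Z_i\le U$, and so the output is at most $U$.
\end{proof}

\begin{theorem}\label{thm:work}
Fix $\epsilon>0$. Given a monotone test on a grid of dimension $n\ge2$ and height $h$, with all $m_j\ge1$, the predicate can be detected deterministically with $O(h^{1+\epsilon})$ queries and $O(nh+h^{1+\epsilon})$ other work. If a query counts as one step, the parallel time is $(n\log h)^{O(\log n)}$. The implied constants depend only on $\epsilon$.
\end{theorem}
\begin{proof}
Choose $k\ge4$ so large that
\begin{equation}\label{eq:k}
\frac2k+\left(1+\frac1k\right)\frac{k+1}{k-2}\le1+\epsilon.
\end{equation}
If $c<a$, then $h<2^{2k^2a^2}=n^{O(\log n)}$. In this case $LLP$ with unit advancement meets all the bounds, since it uses at most $h+1$ queries and $O(nh)$ work. Assume from now on that $c\ge a$. Then $\log h\ge2k^2a^2$, and so
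\[ 2N\le2^{(k+1)a}\le h^{1/k}. \]

Call LightSearch on the whole grid with weight $2^{pa}$ on every event. Each event has mass $2^{-a}\le1/n$, so all barriers are light. By Lemma \ref{lem:light}(c), the call returns the least barrier. Query it once more, and return it if it is feasible and null otherwise. This is correct by Lemma \ref{lem:barrier}(d). Since $pa=2kca\le(\log h)/k$, the weight of the initial call is
\[ \Phi_0=2^{pa}h\le h^{1+1/k}. \]

We first bound the work. By Lemma \ref{lem:light}, a call of weight $\Phi$ makes at most $2^{(k+1)a}$ recursive calls, each of weight at most $2^{-(k-2)a}\Phi$. Thus the calls at recursion depth $d$ have total weight at most $2^{3ad}\Phi_0$. One of them can have positive weight only if $2^{(k-2)ad}\le\Phi_0$. Summing the geometric series, all calls together have weight at most $2\Phi_0^{(k+1)/(k-2)}$.

Store only the events of nonzero weight, in sorted order. A call of weight $\Phi\ge1$ has at most $\Phi$ of them. With prefix sums, it can compute a cell or prepare a recursive call with $O(\Phi+n)$ work in $O(\log h)$ time. We include here the first line of the recursive call, and its entire cost if its weight is $0$. The call thus makes at most $N$ queries and does $O(N(\Phi+n))=O(N^2\Phi)$ work of its own, including the final meet. The total is
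\[ O\!\left(N^2\Phi_0^{(k+1)/(k-2)}\right), \]
which is $O(h^{1+\epsilon})$ by (\ref{eq:k}).

We next bound the time. Let $\tau_s$ be the largest parallel time of a call whose weight is at most $\Phi_0$ and less than $2^{sc}$. Then $\tau_0=O(\log h)$. For $s\ge1$, the cell calls of such a call have weight less than $2^{(s-1)c}$, so its loop takes time $N(\tau_{s-1}+O(\log h))$. Its repair calls run in parallel and have at most half its weight. Repair calls are therefore nested at most $1+\log\Phi_0$ deep, and
\[ \tau_s\le O(N\log h)\cdot(\tau_{s-1}+\log h). \]
Hence $\tau_s\le(O(N\log h))^{s+1}$. We have $c\ge(\log h)/(4k^2a)$ and $\Phi_0<h^2$, so $\Phi_0<2^{sc}$ for $s=8k^2a$. Since $s=O(\log n)$ and $N=n^{O(1)}$, the time bound follows.
\end{proof}

\section{Applications}
\label{sec:apps}
We begin with least fixed points. Here a query returns the vector $f(G)$.

\begin{corollary}
The bounds of Theorems \ref{thm:main}, \ref{thm:lower} and \ref{thm:work} hold for computing the least fixed point of a monotone map $f$ from $\{0,\ldots,m\}^n$ to itself.
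\end{corollary}
\begin{proof}
The least fixed point is the least $G$ with $G\ge f(G)$ \cite{tarski}. This predicate has the monotone test $\{j:G[j]<f(G)[j]\}$, which gives the upper bounds. Conversely, given a monotone test $F$, let $f(G)[j]=\min(m,G[j]+1)$ for $j\in F(G)$, and $f(G)[j]=G[j]$ otherwise. By (\ref{eq:mono}), $f$ is monotone, and its fixed points are the barriers of the grid. Every test in the proof of Theorem \ref{thm:lower} has a feasible vector. So the least fixed point of $f$ is the least feasible vector by Lemma \ref{lem:barrier}(d), and the lower bounds follow.
\end{proof}

Now consider the constrained shortest path problem of \cite{garg} on $n$ vertices, with positive integer edge weights and costs in $\{0,\ldots,M\}$, where $M\ge2$. The test reports each non-source vertex whose cost is less than the cost of every predecessor plus the weight of the connecting edge. We may add any lattice-linear constraints that come with a test. Theorem \ref{thm:main} gives $O(n^2\log M)$ rounds of $nM+1$ queries, whereas Garg's theorem gives $nM$ iterations. The test for paths is monotone, and each path constraint listed in \cite{garg} is a conjunction of conditions $G[j]\ge f(G)$ with $f$ monotone. Theorem \ref{thm:work} applies to all constraints of this form.

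For market clearing prices with $n$ items and integer valuations at most $M$, the test in \cite{garg} reports the items in minimal over-demanded sets. Theorem \ref{thm:main} needs no monotonicity. It again gives $O(n^2\log M)$ rounds of $nM+1$ queries, under any lattice-linear constraints that come with a test.

For stable marriage with $n$ men and $n$ women we have $m=n$, and our bounds give no improvement. They do help when one side of the market is much smaller than the other.

\begin{corollary}
Fix $\epsilon>0$. For $n\ge2$ colleges with arbitrary quotas and $m\ge2$ students, all with strict and complete preference lists, the college-optimal stable matching can be computed deterministically with $O((nm)^{2+\epsilon})$ work in parallel time $(n\log m)^{O(\log n)}$.
\end{corollary}
\begin{proof}
Interpret $G\in\{0,\ldots,m\}^n$ as follows. College $j$ has made offers to the first $G[j]$ students on its list, and each student holds her best offer, if she has one. Let $j\in F(G)$ iff $G[j]<m$ and the number of students who hold an offer from $j$ is less than its quota. Further offers by other colleges cannot increase this number, so $F$ is monotone.

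Start from $0$ and repeatedly increase one reported index by $1$. This process stays below every feasible vector, so it ends at the least one. It is also the college-proposing deferred acceptance algorithm, which ends with the college-optimal stable matching \cite{gs,gi}. Hence the least feasible vector determines that matching. A query takes $O(nm)$ work and $O(\log(nm))$ time, and Theorem \ref{thm:work} completes the proof.
\end{proof}

The time is $m^{o(1)}$ when $\log n=o(\sqrt{\log m})$. For comparison, Feder, Megiddo and Plotkin \cite{fmp} solve general one-to-one stable matching with polynomial work in time roughly the square root of the input size.

\section{Conclusions and Future Work}
\label{sec:conc}
With between $h+1$ and $h^{O(1)}$ queries per round, detection on $\{0,\ldots,m\}^n$ takes $n\min(n,m)$ rounds up to polylogarithmic factors in $h$. For monotone tests and $\log n=o(\sqrt{\log h})$, it takes parallel time $h^{o(1)}$ and work $O(h^{1+\epsilon})$ when a query counts as one step.

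Three questions remain open. Can the round bound of Theorem \ref{thm:main} be reached with computation polynomial in $h$? Does Theorem \ref{thm:work} hold for tests that are not monotone? What is the exact power of $\log h$ in Corollary \ref{cor:tight}?

\end{document}
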